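# Clear the Denominator: A Short Proof of the Self-Attention Control Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Self-Attention Control Theorem of Bhargava, Witkowski, Looi and Thomson identifies outputs that an attention head cannot produce under any prompt of $k$ bounded tokens. We prove it, with the same threshold, from one identity and one chain of inequalities. The softmax denominator only rescales an output row, so it can be cleared at the start and never needs to be estimated. The same identity gives a stronger exclusion test. We also construct reachable outputs that meet the threshold exactly, so its constant cannot be improved.

## 1 Introduction

A prompt influences the other tokens in a transformer through self-attention. It is therefore natural to ask how far a short prompt can move the output of one attention head. Bhargava et al. [1] pose this as a reachability problem. They show that a target is unreachable when the unprompted output has a large enough component orthogonal to it.

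Their proof [1, Appendix B] splits the normalized output into a prompt part and an imposed-state part, and then takes three steps:

1. **Upper bound:** A lemma bounds the prompt part, using the monotonicity of $s\mapsto s/(s+g)$ to handle the softmax denominator.
2. **Lower bound:** The imposed-state part also depends on the prompt, so it is compared with an auxiliary worst-case output $\mathbf Y_x^{\min}$.
3. **Conversion:** The two bounds are compared, and their common denominator is cancelled to recover the stated threshold.

These steps track a scalar that has no effect on the direction of the output. Once that scalar is removed, a single estimate suffices.

### 1.1 Contribution

We state the theorem in Section 3 and prove it in a few lines in Appendix A.1. The proof uses the definition of attention and the Cauchy–Schwarz and triangle inequalities. It needs no lemma, auxiliary output, monotonicity argument or reformulation of the hypothesis.

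The rest of the appendix supplements the theorem and is not used in its proof. Appendix A.2 gives a stronger test, and Appendix A.3 shows that the threshold is attained. Appendix A.4 shows why orthogonal components must be taken row by row.

## 2 Related Work

**Control Theory for Self-Attention:** The theorem is [1, Theorem 4.2]. From its proof we keep the idea of looking orthogonally to the target, as well as the elementary bounds on the weight and value of one prompt token. The survey of Nosrati et al. [2] restates the theorem. We know of no proof other than the original.

**Prefix Decompositions:** It is well known that attention with a prefix is a convex combination of attention without the prefix and attention to the prefix alone. See He et al. [3, Equation 7] and Petrov et al. [4, Section 4]. Our identity (4) is this formula with its denominator cleared, and we claim no novelty for it.

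**Limits of Prompt Tuning:** The closest earlier argument in spirit is that of Wang et al. [5, Section 5.1], whose result was extended by Meyer et al. [6]. Wang et al. discard the positive mixing coefficients by passing to cones. They then use orthogonality to construct two examples that no common prompt can fit. Our observation is that discarding only the overall normalization retains exactly the quantitative bound of [1].

## 3 The Self-Attention Control Theorem

### 3.1 Preliminaries

Vectors are rows, $\mathbf X^i$ is row $i$ of $\mathbf X$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 3.1 (Self-Attention [7]).** Let $\boldsymbol\theta=(\mathbf W_q,\mathbf W_{\rm key},\mathbf W_v)$, where $\mathbf W_q,\mathbf W_{\rm key}\in\mathbb R^{d_{in}\times d_{\rm key}}$ and $\mathbf W_v\in\mathbb R^{d_{in}\times d_{out}}$. For $\mathbf X\in\mathbb R^{N\times d_{in}}$, the output $\Xi(\mathbf X;\boldsymbol\theta)$ has rows

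$$
\Xi(\mathbf X;\boldsymbol\theta)^i=\frac{\sum_{j=1}^N w(\mathbf X^i,\mathbf X^j)\,\mathbf X^j\mathbf W_v}{\sum_{j=1}^N w(\mathbf X^i,\mathbf X^j)},
\qquad
w(\mathbf x,\mathbf z):=\exp\frac{\langle \mathbf x\mathbf W_q,\mathbf z\mathbf W_{\rm key}\rangle}{\sqrt{d_{\rm key}}}.
\tag{1}
$$

This is the matrix formula of [1, Definition 4.1], written one row at a time.

**Definition 3.2 (Reachability).** Fix an imposed state $\mathbf X_0\in\mathbb R^{m\times d_{in}}$, a length $k$ and a norm bound $M_u$. A *control input* is a matrix $\mathbf U$ with at most $k$ rows in $\mathbb R^{d_{in}}$, each of norm at most $M_u$. A target $\mathbf Y^*\in\mathbb R^{m\times d_{out}}$ is *reachable* if it equals the last $m$ rows of $\Xi([\mathbf U;\mathbf X_0];\boldsymbol\theta)$ for some control input $\mathbf U$.

This includes the setting of [1], where $\mathbf U$ has exactly $k$ rows and $M_u$ is their largest norm.

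**Orthogonal Components:** Write $\mathbf Y_x^{\max}:=\Xi(\mathbf X_0;\boldsymbol\theta)$ for the unprompted output. For each $i$, let $S_i$ be any linear subspace of $\mathbb R^{d_{out}}$ containing $\mathbf Y^{*i}$. Let $\mathbf Y_{x,\perp}^{\max,i}$ be the component of $\mathbf Y_x^{\max,i}$ orthogonal to $S_i$, so that

$$
\|\mathbf Y_{x,\perp}^{\max,i}\|=\operatorname{dist}(\mathbf Y_x^{\max,i},S_i).
$$

The proof in [1] projects rows onto the orthogonal complement of $\mathbf Y^*$. This can mean that $S_i$ is the span of row $i$ of $\mathbf Y^*$, or the span of all its rows. We cover both readings. The first gives the stronger theorem.

### 3.2 The theorem and its motivation

A vector lies in a subspace exactly when its positive multiples do. Whether an output row lies in $S_i$ therefore depends only on the numerator in (1). In that numerator, the contribution of the imposed state is fixed, and each prompt token adds one bounded vector.

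**Theorem 3.3 (Self-Attention Control Theorem [1], proved in Appendix A.1).** *Let $\sigma_q,\sigma_{\rm key},\sigma_v$ be the largest singular values of $\mathbf W_q,\mathbf W_{\rm key},\mathbf W_v$, and let $M_x:=\max_j\|\mathbf X_0^j\|$. Put*

$$
\alpha:=\frac{\sigma_q\sigma_{\rm key}M_uM_x}{\sqrt{d_{\rm key}}},\qquad
g_i:=\sum_{j=1}^m w(\mathbf X_0^i,\mathbf X_0^j),\qquad
\gamma_i:=\frac{e^\alpha}{g_i}\,\sigma_vM_u .
\tag{2}
$$

*The target $\mathbf Y^*$ is unreachable if at least one $i\in\{1,\dots,m\}$ satisfies*

$$
\|\mathbf Y_{x,\perp}^{\max,i}\|>k\gamma_i .
\tag{3}
$$

**Remark 3.4.** The theorem also holds under a causal mask, provided that $g_i$ and $\mathbf Y_x^{\max}$ are computed with that mask. The proof is unchanged.

**Proof Summary:** Without a prompt, the numerator of row $i$ is $g_i\mathbf Y_x^{\max,i}$, which is at distance $g_i\|\mathbf Y_{x,\perp}^{\max,i}\|$ from $S_i$. Each prompt token moves the numerator by at most $e^\alpha\sigma_vM_u=g_i\gamma_i$. Under (3), $k$ such moves cannot bring it into $S_i$.

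**Discussion of Theorem 3.3:** The threshold is linear in $k$ because it is a number of steps multiplied by a maximal step length. All $k$ steps can have that length and point straight at $S_i$ (Proposition A.2). Hence the strict inequality in (3) cannot be relaxed to a weak one, and $k\gamma_i$ cannot be multiplied by a constant less than 1.

## 4 Discussion

Before normalization, prompt tokens act additively on an attention row, and Theorem 3.3 is the triangle inequality for that action. The argument leaves two questions untouched:

- **Joint Reachability:** The test examines each row separately, although one prompt must serve all $m$ rows. How much smaller does this coupling make the reachable set?
- **Several Layers:** After the first layer, the representations of the imposed tokens themselves depend on the prompt. Is there a comparably simple bound that remains useful at depth?

## Appendix A: Proofs on Self-Attention Controllability

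### A.1 Proof of Theorem 3.3

Suppose that a control input $\mathbf U$ produces $\mathbf Y^*$. Fix any $i$ and put $a_j:=w(\mathbf X_0^i,\mathbf U^j)$. Since $\|\mathbf X_0^i\mathbf W_q\|\le\sigma_qM_x$ and $\|\mathbf U^j\mathbf W_{\rm key}\|\le\sigma_{\rm key}M_u$, Cauchy–Schwarz gives $0<a_j\le e^\alpha$. Clearing the denominator in (1) gives

$$
\Big(g_i+\sum_j a_j\Big)\mathbf Y^{*i}=g_i\mathbf Y_x^{\max,i}+\sum_j a_j\mathbf U^j\mathbf W_v .
\tag{4}
$$

The left side is a point of $S_i$. Therefore

$$
g_i\|\mathbf Y_{x,\perp}^{\max,i}\|
=\operatorname{dist}\big(g_i\mathbf Y_x^{\max,i},S_i\big)
\le\Big\|\sum_j a_j\mathbf U^j\mathbf W_v\Big\|
\le k\,e^\alpha\sigma_vM_u=g_i\,k\gamma_i .
\tag{5}
$$

As $g_i>0$, condition (3) fails for every $i$. ∎

### A.2 A stronger theorem

The subspace $S_i$ can be replaced by a line segment inside it.

**Theorem A.1.** *If $\mathbf Y^*$ is reachable, then for each $i$ there is a number $t\in[1,\,1+ke^\alpha/g_i]$ such that*

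$$
\|t\,\mathbf Y^{*i}-\mathbf Y_x^{\max,i}\|\le k\gamma_i .
$$

*Proof.* Divide (4) by $g_i$, take $t=1+\sum_j a_j/g_i$, and apply the last inequality in (5). ∎

This excludes targets that Theorem 3.3 misses. For example, $\mathbf Y^*=-\mathbf Y_x^{\max}$ makes every orthogonal component zero, so (3) never holds. Theorem A.1 rules this target out whenever $2\|\mathbf Y_x^{\max,i}\|>k\gamma_i$ for some $i$.

### A.3 The threshold is attained

Bhargava et al. suggest, without proof, that their bound is tight for orthogonal query and key matrices [1, Appendix B.4]. The following construction uses scaled orthogonal matrices to obtain exact equality.

**Proposition A.2.** *Fix $k\ge1$ and positive numbers $\sigma_q,\sigma_{\rm key},\sigma_v,M_u,M_x$. For every sufficiently large $m$, there are a head with $d_{in}=d_{\rm key}=d_{out}=2$ and an imposed state having these parameters, together with a reachable target, such that*

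$$
\|\mathbf Y_{x,\perp}^{\max,i}\|=k\gamma_i\quad\text{for all } i,\qquad\text{where } S_i=\operatorname{span}(\mathbf Y^{*i}).
$$

*Proof.* Put $b:=\sigma_q\sigma_{\rm key}M_x^2/\sqrt2$, and take any $m$ with $me^{-b}M_x>ke^\alpha M_u$. By the intermediate value theorem, some $c\in(0,1)$ satisfies

$$
c\,me^{-bc}M_x=ke^\alpha M_u .
\tag{6}
$$

Let $\mathbf p=(1,0)$ and $\mathbf n=(-c,\sqrt{1-c^2})$, and let $\mathbf R$ be the rotation with $\mathbf p\mathbf R=\mathbf n$. Choose

$$
\mathbf W_q=\sigma_q\mathbf R,\qquad \mathbf W_{\rm key}=\sigma_{\rm key}\mathbf I,\qquad \mathbf W_v=\sigma_v\mathbf I .
$$

Let all $m$ rows of $\mathbf X_0$ be $M_x\mathbf p$, let all $k$ rows of $\mathbf U$ be $M_u\mathbf n$, and let $\mathbf Y^*$ be the resulting output. Then $g_i=me^{-bc}$, $a_j=e^\alpha$ and $\mathbf Y_x^{\max,i}=\sigma_vM_x\mathbf p$.

By (4), $\mathbf Y^{*i}$ is a positive multiple of $g_iM_x\mathbf p+ke^\alpha M_u\mathbf n$. This vector is nonzero because $\mathbf p$ and $\mathbf n$ are linearly independent. It is orthogonal to $\mathbf n$ by (6). Thus $\mathbf n$ is a unit normal to $S_i$, and (6) gives

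$$
\|\mathbf Y_{x,\perp}^{\max,i}\|=|\langle\sigma_vM_x\mathbf p,\mathbf n\rangle|=c\,\sigma_vM_x=\frac{ke^\alpha\sigma_vM_u}{g_i}=k\gamma_i. \qquad ∎
$$

### A.4 Why the projection acts on rows

One might instead project the whole matrix $\mathbf Y_x^{\max}$ orthogonally to $\mathbf Y^*$ in the Frobenius inner product, and only then take rows. Under that reading the statement is false.

Take $d_{in}=d_{\rm key}=d_{out}=1$, with all three weight matrices equal to $1$. Let $\mathbf X_0=(0,1)^\top$, $k=1$ and $\mathbf U=(\varepsilon)$, where $M_u=\varepsilon>0$. Let $\mathbf Y^*$ be the resulting output, which is reachable by construction. Then

$$
\mathbf Y_x^{\max}=\Big(\frac12,\ \frac e{1+e}\Big)^{\!\top},\qquad
\mathbf Y^*=\Big(\frac{1+\varepsilon}3,\ \frac{e+\varepsilon e^\varepsilon}{1+e+e^\varepsilon}\Big)^{\!\top}
\xrightarrow[\varepsilon\to0]{}\Big(\frac13,\ \frac e{2+e}\Big)^{\!\top}.
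$$

The limit is not parallel to $\mathbf Y_x^{\max}$, since $2/3\ne(1+e)/(2+e)$. The Frobenius-orthogonal component of $\mathbf Y_x^{\max}$ therefore tends to a nonzero vector. Both entries of that vector are nonzero, because it is orthogonal to a vector with two positive entries.

Meanwhile $k\gamma_i=\varepsilon e^\varepsilon/g_i\to0$. For small $\varepsilon$, the Frobenius version of (3) thus holds in both rows, although $\mathbf Y^*$ is reachable. The cause is that softmax rescales different rows by different factors.
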